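\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Single-Slot Restricted Target Wake Time Minimizes Every Delay Percentile of Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted Target Wake Time (R-TWT) lets a Wi-Fi~7 access point reserve service periods (SPs) for a real-time flow. Numerical results suggest that short and frequent SPs meet a delay target with the least airtime. In this paper, we determine when this is true. The comparison is with every reservation schedule, periodic or not, that is fixed in advance and has a long-run rate. We assume that there is no per-SP overhead, and that packets arrive as a Poisson flow, are served in order, and need independent, identically distributed numbers of transmission attempts. We prove that evenly spaced single-slot SPs minimize all delay percentiles at all loads if and only if the probability of needing exactly $j$ attempts is nonincreasing in $j$. This condition holds for every retry limit when the error probability is at most $1/2$. Under it, the same schedule remains optimal if the station also gains channel access at independent Poisson instants. As consequences, we obtain the exact capacity of dedicated access for identical flows, and we strengthen Ross's first queueing conjecture to the usual stochastic order for service times with a nonincreasing density.
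\end{abstract}

\section{Introduction}

Real-time applications (RTA), such as industrial control and interactive gaming, need almost all of their packets to be delivered within a few milliseconds. Wi-Fi~7 supports them with Restricted Target Wake Time (R-TWT), through which an access point (AP) grants a station periodic service periods (SPs) free of contention. Dedicated SPs isolate the flows from each other, but they take up airtime whether or not there is anything to send. Thus, the AP has to place a limited number of transmission slots so that a high percentile of the delay stays below a target.

Belogaev et al.~\cite{belogaev} model a Poisson flow in dedicated SPs, representing the retransmissions of a packet as a batch. They search exhaustively over the R-TWT period and over SPs of one to five slots. For every target in their scenario the best SP has a single slot, which they attribute to the low load. This raises three questions. Does the observation survive at high load? Can a schedule outside the R-TWT family, with unequal SPs or irregular gaps, do better? Does the answer change if the station also contends for the channel between its SPs, as proposed in~\cite{belogaev}?

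Several lines of work are related to these questions. Khorov et al.~\cite{khorov} evaluate given periodic reservations. Wang et al.~\cite{wang} show that single-attempt SPs are best for the age of information when waking up has no overhead, but their updates are generated on demand and do not queue. The principle that regularity minimizes delay goes back to Humblet~\cite{humblet} and Hajek~\cite{hajek83,hajek85}. Hofri and Rosberg~\cite{hofri} apply it to time division, and Altman et al.~\cite{altman} develop it into a general theory. These results concern the mean or other convex costs. The indicator of a missed deadline is not convex in the delay, so they do not determine which schedule is best for a percentile. Whole distributions can be compared in M/G/1 queues with independent service times~\cite{rolskistoyan}, whereas the gaps of a schedule can depend on each other arbitrarily. Moreover, Whitt~\cite{whitt} shows that in a GI/G/1 queue determinism can maximize the proportion of delayed customers.

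To the best of our knowledge, the percentile-optimal schedule has not been identified before. In this paper, we answer the three questions for Poisson traffic served in order, with no per-SP overhead. If the distribution of the number of attempts per packet is nonincreasing, then evenly spaced single slots are optimal among all schedules of the same rate. This holds for all deadlines simultaneously, at every load, and with or without Poisson random access (Theorem~\ref{th:main}). For any other distribution, even spacing is suboptimal at some load and deadline (Theorem~\ref{th:converse}). The proof does not use convexity. It shows that every stationary point of a smoothed miss probability is a strict local minimum, so that there is only one such point. A similar route, through the uniqueness of critical points, is used to prove that equidistant nodes are optimal for periodic quadrature~\cite{zhensykbaev}.

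The remaining sections are arranged as follows. In Section~\ref{sec:model}, we describe the system and state the theorems. In Section~\ref{sec:analysis}, we prove them. In Section~\ref{sec:consequences}, we derive the system capacity and the result on Ross's conjecture. Section~\ref{sec:conclusion} concludes the paper.

\section{System model}
\label{sec:model}

A \emph{schedule} is a deterministic sequence $0\le s_1\le s_2\le\dots$ of slot start times. Each slot carries one transmission attempt of duration $S$. Let $N(t)$ be the number of slots that start by time $t$. We assume that the \emph{rate} $\lim_{t\to\infty}N(t)/t$ exists. An R-TWT agreement is a schedule made of periodic blocks of adjacent slots, and single-slot SPs give the \emph{even schedule} $s_n=nT$. We allow gaps shorter than $S$, and even zero gaps, which only enlarges the set of competitors.

Packets arrive as a Poisson flow of intensity $\lambda$ into an infinite, initially empty queue and are served in order. They need independent numbers of attempts, distributed as $B$, where $\Pr\{B=j\}=b_j$ for $j\ge1$ and $\E B<\infty$. We put $\nu_j=\lambda b_j$. With independent errors of probability $p_{err}$ and a limit of $R$ attempts, as in~\cite{belogaev},
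\begin{equation}
\label{eq:arq}
b_j=(1-p_{err})p_{err}^{j-1}\ \ (j<R),\qquad b_R=p_{err}^{R-1}.
\end{equation}
This sequence is nonincreasing exactly when $p_{err}\le1/2$ or $R\in\{1,\infty\}$.

To model random access, we give the station additional opportunities, of one attempt each, at the points of an independent Poisson process of intensity $\eta\ge0$. Purely dedicated access corresponds to $\eta=0$. Let $O(u,t]$ count these opportunities in $(u,t]$, let $A(u,t]$ count the attempts brought by the packets arriving in $(u,t]$, and put $Z=A-O$. We write $O(v)$ and $Z(v)$ for the counts in an interval of length $v$. An attempt leaves the queue at the instant when it starts, and $Q(t)$ is the number of pending attempts.

Consider a tagged packet that arrives at time $t$ and needs $\tilde B$ attempts, where $\Pr\{\tilde B=j\}=\tilde b_j$. To count all packets, we take $\tilde b=b$. To count only delivered packets, as in~\cite{belogaev}, we take $\tilde b_j\propto p_{err}^{j-1}$ for $1\le j\le R$. For a deadline $d\ge0$ and an integer $x\ge0$, put $Y=\tilde B-x$ and
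\begin{align*}
P_s(t)&=\Pr\{Q(t)+Y>N(t+d)-N(t)+O(t,t+d]\},\\
\eps(s)&=\liminf_{H\to\infty}\frac1H\int_0^H P_s(t)\,dt .
\end{align*}
For $x=0$, $\eps(s)$ is the long-run fraction of the counted packets whose last attempt starts more than $d$ after their arrival, i.e., whose delay exceeds $d+S$. For $d=0$ and $\tilde B\equiv1$, it is the fraction of time with $Q(t)\ge x$. We write $\eps_T$ for the value under the even schedule. Table~\ref{tab:notation} collects the main variables.

\begin{theorem}
\label{th:main}
Let $b$ and $\tilde b$ be nonincreasing. Then, for all $\lambda,T>0$, all $\eta,d\ge0$ and all integers $x\ge0$, every schedule $s$ of rate at most $1/T$ satisfies
\[
\eps(s)\ge\eps_T .
\]
\end{theorem}

Thus, the even schedule minimizes every percentile of the delay and of the backlog, and hence also their means.

\begin{theorem}
\label{th:converse}
Let $\eta=x=0$ and $\tilde b=b$, and suppose that $b_k<b_{k+1}$ for some $k\ge1$. Let $T>S$ and $d=kT$. Then there is a periodic schedule $s$ of rate $1/T$, with gaps of at least $S$, such that $\eps(s)<\eps_T$ for all sufficiently small $\lambda$.
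\end{theorem}

\begin{table}[t]
\centering
\caption{\label{tab:notation}Main variables.}
\begin{tabularx}{\columnwidth}{|l|X|}
\hline
$s_n$, $N(t)$ & Start of slot $n$; index of the last slot started by $t$\\
$S$, $T$ & Slot duration; average distance between slots\\
$L$, $H$ & Number of slots in a period; its duration\\
$\nu_j$ & Intensity of packets that need $j$ attempts\\
$\eta$ & Intensity of random access opportunities\\
$Z$ & Arriving attempts minus random access opportunities\\
$Q(t)$, $I(t)$ & Backlog in attempts; $I(t)=N(t)+Q(t)$\\
$J$ & Miss probability, smoothed over deadlines\\
$\pi_n$ & Probability that slot $n$ is idle\\
$G_n$, $h_n$ & Direct cost of postponing slot $n$; $h_n=G_n/\pi_n$\\
$\theta_n$ & Saving from postponing slot $n$ when it is idle\\
\hline
\end{tabularx}
\end{table}

\section{Analytical results}
\label{sec:analysis}

\subsection{Notations}

We start with the even schedule. The backlog $Q(t)$ is the maximum over $u\in[0,t]$ of $Z(t-u,t]-N(t)+N(t-u)$. If $U$ is the fractional part of $(t+d)/T$, then $N(t-u)-N(t+d)=\lfloor U-(u+d)/T\rfloor$. Averaging over $t$ makes $U$ uniform on $(0,1)$, and we obtain
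\begin{equation}
\label{eq:even}
\eps_T=\Pr\{M_T+Y-O(d)-1+U>d/T\},
\end{equation}
where $M_T=\sup_{u\ge0}(Z(u)-u/T)$ and all variables are independent. In particular, $\eps_T$ is nondecreasing in $T$.

Until Section~\ref{sec:general}, we assume that $b$ and $\tilde b$ are nonincreasing, that $b$ has finite support, and that $\lambda\E B<1/T+\eta$. Fix $L\ge2$ and put $H=LT$. Let $\cS$ be the set of nondecreasing sequences $(s_n)_{n\in\mathbb Z}$ with $s_{n+L}=s_n+H$. For $s\in\cS$, put $N(t)=\max\{n:s_n\le t\}$. We consider the steady state, in which
\begin{equation}
\label{eq:I}
I(t):=N(t)+Q(t)=\max_{u\le t}\{N(u)+Z(u,t]\}.
\end{equation}
The steady-state miss probability is
\[
e(s,d)=\frac1H\int_0^H\Pr\{I(t)+Y-O(d)>N(t+d)\}\,dt .
\]
It is right-continuous in $d$, and it equals $\eps_T$ for the even schedule.

To smooth the deadline, fix a Schwartz function $\varphi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Define
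\[
J(s)=H\int_0^\infty\varphi(v)\,e(s,v)\,dv .
\]
The derivatives of $J$ will be expressed through
\begin{align*}
\pi_n&=\Pr\{I(s_n-)\le n-1\},\\
g_n(t)&=\Pr\{I(t)+Y-O(s_n-t)=n\},\quad t<s_n,\\
G_n&=\int_{-\infty}^{s_n}\varphi(s_n-t)g_n(t)\,dt,\qquad h_n=G_n/\pi_n .
\end{align*}
Here $\pi_n>0$ is the probability that slot $n$ is idle. Since $\nu_1>0$, between slots $Q(t)$ takes every nonnegative integer value with positive probability. As $\tilde b_1>0$ too, we have $g_n(t)>0$ for almost all $t<s_n$.

\subsection{Comparison of queue states}

For integer random variables with distribution functions $F'$ and $F$, we write $X'\preceq X$ if
\[
F'(i)F(j)\ge F'(j)F(i)\quad\text{for all } i<j .
\]
This is the reversed hazard rate order. It implies $F'\ge F$, it is transitive, and it is preserved by weak limits. We call $W$ \emph{regular} if its distribution function $F_W$ is log-concave. The next lemma is standard~\cite[Sec.~1.B]{shaked}, and we include a proof for the integer case.

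\begin{lemma}
\label{lem:order}
Let $X'\preceq X$.
\begin{enumerate}
\item[(a)] Let $\alpha,\beta$ be bounded and nonincreasing, with limit $0$ at $+\infty$, and let $\alpha(i)\beta(j)\ge\alpha(j)\beta(i)$ for $i<j$. Then $\E\alpha(X')\,\E\beta(X)\ge\E\beta(X')\,\E\alpha(X)$.
\item[(b)] If $W$ is regular and independent of $X'$ and $X$, then $X'+W\preceq X+W$.
\item[(c)] If $m'\le m$, then $\max(X',m')\preceq\max(X,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $\alpha$ by $\gamma=\alpha+\beta$ gives an equivalent inequality. The ratio $\beta/\gamma$ is nondecreasing where $\gamma>0$, so by linearity it suffices to take $\beta=\gamma\one_{(k,\infty)}$. Put $a=\E[\gamma(X);X\le k]$ and $c=\E[\gamma(X);X>k]$, and define $a',c'$ likewise for $X'$. We need $a'c\ge c'a$, which is trivial if $F(k)=0$. Otherwise, with $\gamma_i=\gamma(i)-\gamma(i+1)\ge0$,
\begin{align*}
\frac{a}{F(k)}&=\gamma(k)+\sum_{i<k}\gamma_i\frac{F(i)}{F(k)},\\
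\frac{c}{F(k)}&=\sum_{i>k}\gamma_i\Bigl(\frac{F(i)}{F(k)}-1\Bigr).
\end{align*}
Replacing $F$ by $F'$ cannot decrease the first expression and cannot increase the second.

(b) For $i<j$, apply (a) to $\alpha(c)=F_W(i-c)$ and $\beta(c)=F_W(j-c)$. Log-concavity gives the hypothesis of (a).

(c) The two distribution functions are multiplied by $\one_{[m',\infty)}$ and $\one_{[m,\infty)}$, which preserves the defining inequality.
\end{proof}

For small $\delta>0$, let $W^+$ equal $j\ge1$ with probability $\delta\nu_j$, and $0$ otherwise. Let $W^-$ equal $-1$ with probability $\delta\eta$, and $0$ otherwise. Both are regular: the distribution function of $W^+$ is concave on the nonnegative integers because $\nu_j$ is nonincreasing. A step $W^++W^-$ approximates the evolution of $Z$ over time $\delta$ with total variation error $O(\delta^2)$. Hence, order relations for the continuous-time system follow from those for such steps by letting $\delta\to0$.

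Below, primes refer to a second schedule $s'\in\cS$, and $s'\ge s$ means that $s'_i\ge s_i$ for all $i$.

\begin{lemma}
\label{lem:state}
If $s'\ge s$, then $I'(t)\preceq I(t)$ for all $t$.
\end{lemma}

\begin{proof}
We have $N'\le N$. Start both queues empty at time $t_*$, so that $I'(t_*)\le I(t_*)$ are constants. Between slots, $I$ evolves by the steps $c\mapsto\max(c+W^++W^-,N(t))$, and at a slot it evolves by $c\mapsto\max(c,N(t))$. The same holds for $I'$ with $N'$. Lemma~\ref{lem:order}(b) and (c) preserve the order. Finally, let $t_*\to-\infty$.
\end{proof}

The following lemma is the key step. It states that postponing other slots can only decrease $h_n$.

\begin{lemma}
\label{lem:key}
For each $s\in\cS$ and each $n$, there is $c_n(s)>0$ such that, whenever $s'\ge s$ and $s'_n=s_n$,
\[
h_n(s')\le h_n(s)-c_n(s)\,(s'_{n-1}-s_{n-1}).
\]
\end{lemma}

\begin{proof}
Fix $t<s_n$ and put $v=s_n-t$. Define
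\begin{align*}
\cE&=\{N(u)+Z(u,s_n]\le n-1\text{ for all }u\in[t,s_n)\},\\
\alpha(c)&=\Pr\{c+Z(t,s_n]\le n-1,\ \cE\},\\
\beta(c)&=\Pr\{c-O(v)-x\le n-1\}.
\end{align*}
By \eqref{eq:I}, $\pi_n=\E\alpha(I(t))$. Also $\beta\ge\alpha$ and $\E\alpha(I'(t))\ge\pi_n$, so all denominators below are positive.

\emph{Step 1: $\alpha$ and $\beta$ satisfy the hypothesis of Lemma~\ref{lem:order}(a).} This is equivalent to $X_1\preceq X_2$, where $X_1=-O(v)-x$ and $X_2$ is $Z(t,s_n]$ conditioned on $\cE$. We build both variables by running time $u$ backwards from $s_n$ to $t$, starting from $-x\preceq0$. Each time step consists of three operations.
\begin{enumerate}
\item Add $W^+$ to $X_2$. The current $X_1$ is a constant minus a binomial variable, so it is regular. Since $0\preceq W^+$, Lemma~\ref{lem:order}(b) gives $X_1\preceq X_1+W^+\preceq X_2+W^+$.
\item Add $W^-$ to both variables. This preserves the order by Lemma~\ref{lem:order}(b).
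\item Condition $X_2$ on being at most $k=n-1-N(u)\ge0$. This replaces its distribution function $F_2$ by $\min(F_2/F_2(k),1)$. The order is preserved, because the distribution function of $X_1$ equals $1$ on $[k,\infty)$.
\end{enumerate}
Lemmas~\ref{lem:order}(a) and~\ref{lem:state} now give
\begin{equation}
\label{eq:r1}
\frac{\E\beta(I'(t))}{\E\alpha(I'(t))}\le\frac{\E\beta(I(t))}{\pi_n}.
\end{equation}

\emph{Step 2: the tagged packet.} Put $X=I(t)-O(v)-x$, and define $X'$ likewise. Then $X'\preceq X$ by Lemmas~\ref{lem:order}(b) and~\ref{lem:state}, and
\[
\frac{g_n(t)}{\E\beta(I(t))}=\E[\tilde b_{n-X}\mid X\le n-1].
\]
The function $c\mapsto\tilde b_{n-c}$ is nondecreasing on $c\le n-1$. Conditioned on this set, $X'$ is stochastically smaller than $X$. Hence, the displayed ratio for $s'$ is at most that for $s$. Multiplying by \eqref{eq:r1}, we get
\begin{equation}
\label{eq:r2}
\frac{g'_n(t)}{\E\alpha(I'(t))}\le\frac{g_n(t)}{\pi_n}.
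\end{equation}

\emph{Step 3: the idle probability.} Since $N'\le N$, we have $\cE\subseteq\cE'$. Therefore, $\pi'_n-\E\alpha(I'(t))$ is the probability that slot $n$ is idle under $s'$ while $\cE$ fails. In particular, \eqref{eq:r2} gives $g'_n(t)/\pi'_n\le g_n(t)/\pi_n$ for all $t<s_n$.

Now let $t<s_{n-1}$. Consider the event that $I(s_{n-1}-)\le n-2$ and that the only arrival or opportunity in $[s_{n-1},s_n]$ is a one-attempt packet arriving in $(s_{n-1},s'_{n-1})$. On this event, slot $n$ is idle under $s'$, because $I'\le I$ pathwise and the packet is served before slot $n$. However, $\cE$ fails at $u=s_{n-1}$. The event has probability
\[
\omega=\pi_{n-1}\,\nu_1\,(s'_{n-1}-s_{n-1})\,e^{-(\lambda+\eta)(s_n-s_{n-1})}.
\]
Thus, $\E\alpha(I'(t))\le\pi'_n-\omega\le(1-\omega)\pi'_n$. By \eqref{eq:r2},
\[
g'_n(t)/\pi'_n\le(1-\omega)\,g_n(t)/\pi_n,\qquad t<s_{n-1}.
\]
Integration against $\varphi(s_n-t)$ proves the lemma, since $\varphi(s_n-t)g_n(t)>0$ for almost all $t<s_{n-1}$.
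\end{proof}

\subsection{Markov chain}

We use $s_1,\dots,s_L$ as coordinates on $\cS$. Thus, $\partial_n$ moves slot $n$ together with all its periodic copies.

\begin{lemma}
\label{lem:deriv}
Near each point of $\cS$, the functions $J$, $\pi_n$ and $h_n$ extend smoothly to an open subset of $\mathbb R^L$. At each $s\in\cS$ there are numbers $\theta_n=\theta_{n+L}$ with the following properties.
\begin{enumerate}
\item[(a)] $\partial_nJ=\pi_n(h_n-\theta_n)$.
\item[(b)] If $\nabla J(s)=0$ and $1\le m<n\le L$, then
\[
\partial_m\partial_nJ=\pi_n\partial_mh_n+\pi_m\partial_nh_m .
\]
\item[(c)] If $s_n=s_{n+1}$, then $\theta_n\le\theta_{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a base point $s^*\in\cS$. After a cyclic relabeling, choose $t_0$ with $s^*_0<t_0<s^*_1$.

\emph{Step 1: two roles of the schedule.} The schedule both drives the queue and fixes the completion times. We use a separate periodic sequence $r$ for the second role, and put
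\begin{align*}
\kappa_r(c,t)&=\sum_{i\in\mathbb Z}\int_0^{(r_i-t)^+}\!\!\varphi(v)\Pr\{c+Y-O(v)=i\}\,dv,\\
J(s,r)&=\int_{t_0}^{t_0+H}\E\,\kappa_r(I(t),t)\,dt,
\end{align*}
where $I$ is driven by $s$. Since $i>N(t+v)$ exactly when $v<s_i-t$,
\begin{equation}
\label{eq:kappa}
\kappa_s(c,t)=\int_0^\infty\!\varphi(v)\Pr\{c+Y-O(v)>N(t+v)\}\,dv .
\end{equation}
Hence $J(s)=J(s,s)$, and $\kappa_s$ is nondecreasing in $c$. As $\varphi$ is a Schwartz function, $(r,t)\mapsto\kappa_r(\cdot,t)$ is smooth with values in $\ell^\infty$. Differentiating and collecting the periodic copies of slot $n$, we obtain, at $r_n=s_n$,
\begin{equation}
\label{eq:dr}
\partial_{r_n}J=G_n,\qquad \partial_{r_m}\partial_{r_n}J=0\quad(m\ne n).
\end{equation}

\emph{Step 2: the chain observed once per period.} For functions of the backlog $q\ge0$, define $\sigma f(q)=f((q-1)^+)$ and
\[
\cA f(q)=\sum_j\nu_j\bigl(f(q+j)-f(q)\bigr)+\eta\,(\sigma f-f)(q).
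\]
For any $z>1$, both operators are bounded in the norm $\sup_q|f(q)|z^{-q}$. The transition operator of the chain $Q(t_0+kH)$ is
\[
P(s)=e^{(s_1-t_0)\cA}\sigma\,e^{(s_2-s_1)\cA}\sigma\cdots\sigma\,e^{(t_0+H-s_L)\cA}.
\]
Let $K(s,r)(q)$ be the expected integral of $\kappa_r(I(t),t)$ over $[t_0,t_0+H]$, given $Q(t_0)=q$. It is a sum of integrals of similar products. Thus, $P$ and $K$ are smooth on an open neighborhood of the base point.

The chain is irreducible and aperiodic. Starting from $q$, its next state is at most $\max(q+Z(H)-L,\,A(H))$, and $\E Z(H)<L$. For $z>1$ close to $1$, the function $w(q)=z^q$ therefore satisfies $Pw\le aw+\text{const}$ with $a<1$. This drift condition implies that $P(s^*)^k$ converges geometrically, in operator norm, to the projection $\one\zeta^*$, where $\zeta^*$ is the stationary distribution~\cite[Thm.~16.0.1]{meyn}. Consequently,
\[
\zeta(s)=\zeta^*\bigl(\mathrm{Id}-P(s)+\one\zeta^*\bigr)^{-1}
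\]
is smooth near $s^*$. It satisfies $\zeta P=\zeta$ and $\zeta\one=1$, and it is the stationary distribution when $s\in\cS$. Hence $J=\zeta K$ is smooth.

Put $V=\sum_{k\ge0}(P^kK-\zeta^*K)$, evaluated at the base point. This function is nondecreasing, because $K$ is nondecreasing and $P$ preserves monotonicity. Keeping $V$ fixed, we can write
\[
J(s,r)=\zeta(s)\Gamma(s,r),\qquad\Gamma=K+PV-V .
\]
At the base point, $\Gamma$ is a constant function of $q$.

\emph{Step 3: moving a slot.} Put $k_n(t)(q)=\kappa_r(n+q,t)$. Define functions $V_n(t)$ backwards by $V_L(t_0+H)=V$ and
\[
-\dot V_n=\cA V_n+k_n,\qquad V_{n-1}(s_n)=\sigma V_n(s_n).
\]
Then $K+PV=V_0(t_0)$. Differentiating the matching condition gives, at $t=s_n$,
\[
\partial_{s_n}V_{n-1}=(\cA\sigma-\sigma\cA)V_n+k_{n-1}-\sigma k_n .
\]
The right-hand side vanishes for every $q\ge1$. At $q=0$ it equals $-\theta_n$, where, with $f=V_n(s_n)$,
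\begin{equation}
\label{eq:theta}
\begin{split}
\theta_n={}&\kappa_r(n,s_n)-\kappa_r(n-1,s_n)\\
&+\sum_j\nu_j\bigl(f(j)-f(j-1)\bigr).
\end{split}
\end{equation}
Propagating back to $t_0$, we get
\[
\partial_{s_n}\Gamma=-\theta_n\chi_n ,
\]
where $\chi_n(q)$ is the probability that slot $n$ is idle given $Q(t_0)=q$. Note that $\zeta\chi_n=\pi_n$. For fixed $r$, the function $\chi_n$ depends only on $s_1,\dots,s_n$, while the number $\theta_n$ depends only on $s_n,\dots,s_L$.

Every derivative of $\zeta$ annihilates constants. Hence, at the base point, $\partial_{s_n}J=-\theta_n\pi_n$. Together with \eqref{eq:dr}, this proves (a). For $m<n$, the same facts give
\begin{align*}
\partial_{s_m}\partial_{s_n}J
&=-\theta_n(\partial_m\zeta)\chi_n-\theta_m(\partial_n\zeta)\chi_m-\theta_n\zeta\,\partial_m\chi_n\\
&=-\theta_n\partial_m\pi_n-\theta_m\partial_n\pi_m .
\end{align*}
Adding the terms that involve $r$ and using \eqref{eq:dr},
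\[
\partial_m\partial_nJ=(\partial_mG_n-\theta_n\partial_m\pi_n)+(\partial_nG_m-\theta_m\partial_n\pi_m).
\]
If $\nabla J=0$, then $\theta_n=G_n/\pi_n$ for all $n$, and (b) follows.

\emph{Step 4: coinciding slots.} Let $s_n=s_{n+1}=t$ at the base point. By \eqref{eq:kappa}, the first line of \eqref{eq:theta} equals
\[
\int_0^\infty\varphi(v)\Pr\{Y-O(v)=N(t+v)+1-n\}\,dv .
\]
Here $N(t+v)\ge n+1$, and $\Pr\{Y-O(v)=j\}$ is nonincreasing for $j\ge1$, because $\tilde b$ is. So this term does not decrease when $n$ is replaced by $n+1$. Next, $f=V_{n+1}(t)$ is nondecreasing and $V_n(t)=\sigma f$. The second line of \eqref{eq:theta} for slot $n$ is therefore $\sum_{j\ge1}\nu_{j+1}(f(j)-f(j-1))$. Since $\nu_{j+1}\le\nu_j$, it is at most the corresponding term for slot $n+1$. This proves (c).
\end{proof}

\subsection{Periodic schedules}

\begin{proposition}
\label{prop:periodic}
Up to a shift in time, the even schedule is the unique minimizer of $J$ on $\cS$. Moreover, $e(s,d)\ge\eps_T$ for all $s\in\cS$ and $d\ge0$.
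\end{proposition}

\begin{proof}
The function $J$ is invariant under time shifts, so we may restrict it to the compact convex set
\[
\cS_0=\Bigl\{s\in\cS:\sum_{n=1}^L(s_n-nT)=0\Bigr\}.
\]
Call $s$ \emph{stationary} if the derivative of $J$ is nonnegative in every feasible direction. By the invariance, it does not matter whether feasibility refers to $\cS_0$ or to $\cS$.

\emph{Step 1: a stationary point has no coinciding slots.} Suppose that $s_{n-1}<s_n=\dots=s_l<s_{l+1}$ with $l>n$. The schedule $s'_i=s_{i+1}$ satisfies $s'\ge s$ and $h_i(s')=h_{i+1}(s)$. By Lemma~\ref{lem:key}, $h_n>h_{n+1}\ge\dots\ge h_l$. By Lemma~\ref{lem:deriv}(c), $\theta_n\le\theta_l$. Hence
\[
h_n-\theta_n>h_l-\theta_l .
\]
However, slot $n$ can be moved earlier and slot $l$ can be moved later. Stationarity and Lemma~\ref{lem:deriv}(a) then give $h_n-\theta_n\le0\le h_l-\theta_l$, a contradiction.

\emph{Step 2: a stationary point is a nondegenerate minimum.} By Step~1, such a point is interior, so $\nabla J=0$ there. Lemma~\ref{lem:key} gives $\partial_mh_n\le0$ for $m\not\equiv n \pmod L$, with strict inequality for $m\equiv n-1$. By Lemma~\ref{lem:deriv}(b), all off-diagonal entries of the Hessian are nonpositive, and those of neighboring slots are negative. The rows of the Hessian sum to zero by shift invariance. Thus, its quadratic form is
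\[
\sum_{m<n}(-\partial_m\partial_nJ)(\xi_m-\xi_n)^2,
\]
which is positive for every nonconstant vector $\xi$. So the Hessian is positive definite along $\cS_0$.

\emph{Step 3: there is only one stationary point.} Let $\Psi(s)$ be the Euclidean projection of $s-a\nabla J(s)$ onto $\cS_0$, where $a>0$ is less than the reciprocal of the Lipschitz constant of $\nabla J$ on $\cS_0$. The map $\Psi$ is continuous, its fixed points are the stationary points, and
\[
J(\Psi(s))\le J(s)-\frac{|\Psi(s)-s|^2}{2a}.
\]
Hence, every limit point of an orbit of $\Psi$ is fixed. By Step~2, $\Psi$ is a contraction near each fixed point. Therefore every orbit converges, and the basins of attraction of the fixed points are open in $\cS_0$. They partition the connected set $\cS_0$, so there is exactly one of them.

\emph{Step 4: symmetry.} The minimizer of $J$ on $\cS_0$ is stationary, and so it is unique. The map $(s_n)\mapsto(s_{n+1}-T)$ preserves both $\cS_0$ and $J$. It must fix the minimizer, which is therefore the even schedule.

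Finally, let $\varphi$ concentrate just to the right of $d$. Right-continuity in the deadline gives $e(s,d)\ge\eps_T$.
\end{proof}

The uniqueness also shows that every uneven schedule in $\cS$ is strictly worse than the even one at some deadline.

\subsection{Arbitrary schedules}
\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First, let $b$ have finite support. Choose $\mu>\mu_0:=\max(1/T,\lambda\E B-\eta)$. Add evenly spaced slots to $s$ so that its rate becomes $\mu$. This cannot increase $P_s(t)$.

Fix $a>0$. For large $H$, form a schedule $\hat s$ of period $H$ from the slots of $s$ in $[0,H)$ and $\lceil aH\rceil$ extra slots at time $0$. We have $\sup_{t\le H}|N(t)-\mu t|=o(H)$. So, for large $H$, every interval $(-u,0]$ with $u>0$ contains at least $\mu u+aH/2$ slots of $\hat s$. The steady-state backlog under $\hat s$ at time $0$ is then positive with probability at most $\Pr\{M_{1/\mu}>aH/2\}$, which tends to $0$.

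When this backlog is zero, the two systems behave identically for packets arriving before $H-d$. Besides, the rate of $\hat s$ is at most $\mu+2a$ for large $H$. Proposition~\ref{prop:periodic} and the monotonicity of $\eps_T$ give
\[
\frac1H\int_0^HP_s(t)\,dt\ge e(\hat s,d)-o(1)\ge\eps_{1/(\mu+2a)}-o(1).
\]
Now let $\mu+2a$ decrease to $\mu_0$. If $\lambda\E B-\eta<1/T$, the bound tends to $\eps_T$, by monotone convergence in \eqref{eq:even}. Otherwise, $M_{1/(\mu+2a)}$ increases to the supremum of a nondegenerate L\'evy process with zero mean. This supremum is infinite, so the bound tends to $1$.

For general $b$, remove from the queue all untagged packets that need more than $k$ attempts. The intensities $\nu_j\one_{\{j\le k\}}$ are still nonincreasing, and $P_s(t)$ does not increase. As $k\to\infty$, the supremum in \eqref{eq:even} increases to $M_T$, which completes the proof.
\end{proof}

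\begin{proof}[Proof of Theorem~\ref{th:converse}]
In the even schedule, postpone every $(k+1)$-th slot by $a=T-S$. The window $(t,t+kT]$ then contains $k-1$ slots for a fraction $f=a/((k+1)T)$ of the time. It contains $k+1$ slots for the same fraction, and $k$ slots otherwise.

Every instant with $Q(t)>0$ lies in a gap, shorter than $2T$, that ends with a used slot. Used slots occur at a rate of at most $\lambda\E B$. So such instants make up a fraction of at most $2T\lambda\E B$ of the time, and
\[
\eps(s)\le\Pr\{B>k\}-f\,(b_{k+1}-b_k)+2T\lambda\E B .
\]
Under the even schedule, the window always contains $k$ slots, so $\eps_T\ge\Pr\{B>k\}$. The claim follows for small $\lambda$.
\end{proof}

\subsection{Model limitations}

The following restrictions should be kept in mind when the theorems are applied.
\begin{itemize}
\item The traffic is Poisson and the errors are independent. Periodic traffic and channels with memory are not covered.
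\item Airtime is counted in slots, and reserved attempts start at slot boundaries. A fixed overhead per SP is not included, and it may favor longer SPs.
\item The schedule does not react to the queue, and late packets are not discarded.
\item Random access is idealized. Its intensity does not depend on the schedule, and overlaps between attempts are ignored.
\item Theorem~\ref{th:main} does not order the jitter, which is not a monotone functional of the delay distribution.
\item For $2\le R<\infty$, the condition $p_{err}\le1/2$ is sharp when all packets are counted. When only delivered packets are counted, we prove only that it is sufficient.
\end{itemize}

\section{Performance implications}
\label{sec:consequences}

\subsection{System capacity}

Consider identical flows with attempts distributed as in \eqref{eq:arq} and with $\eta=0$. A \emph{dedicated allocation} gives each flow its own schedule, and no two slots overlap. A flow is \emph{supported} if at most a fraction $\eps<1$ of its delivered packets have a delay above $D_{\max}\ge S$. Put $\rho=\lambda T\,\E B$. For $\rho<1$ and $y\ge0$, define
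\begin{equation*}
\begin{split}
F_T(y)=(1-\rho)\sum_{0\le i\le k\le y}&\Pr\{B_1+\dots+B_i=k\}\\
&\times\frac{(\lambda T(k-y))^i}{i!}\,e^{\lambda T(y-k)},
\end{split}
\end{equation*}
where $B_1,B_2,\dots$ are independent copies of $B$.

\begin{corollary}
\label{cor:capacity}
Let $p_{err}\le1/2$ or $R\in\{1,\infty\}$. Some dedicated allocation supports $C$ identical flows if and only if, for $T=CS$,
\begin{equation}
\label{eq:capacity}
\rho<1\quad\text{and}\quad 1-F_T\Bigl(\frac{D_{\max}-S}{T}\Bigr)\le\rho\,\eps .
\end{equation}
In that case, single-slot R-TWT agreements with period $T$ support them.
\end{corollary}

\begin{proof}
The rates of the $C$ schedules sum to at most $1/S$, so one of them is at most $1/T$. By Theorem~\ref{th:main} with $x=0$ and $d=D_{\max}-S$, it is necessary that $\eps_T\le\eps$. Round robin shows that this is also sufficient.

It remains to evaluate \eqref{eq:even}. If $\rho\ge1$, then $\eps_T=1$. Otherwise, $M_T$ is the stationary waiting time of an M/G/1 queue with arrival intensity $\lambda T$ and service time $B$. For delivered packets, $\tilde b_j=\Pr\{B\ge j\}/\E B$, so $\tilde B-1+U$ has the equilibrium distribution of $B$. The Pollaczek--Khinchine formula gives $\eps_T=\Pr\{M_T>d/T\}/\rho$, and
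\[
\int_0^\infty e^{-qy}\Pr\{M_T\le y\}\,dy=\frac{1-\rho}{q-\lambda T+\lambda T\,\E e^{-qB}} .
\]
Expanding in powers of $\lambda T\,\E e^{-qB}/(q-\lambda T)$ and inverting term by term gives $\Pr\{M_T\le y\}=F_T(y)$.
\end{proof}

Thus, for percentile targets, the two-parameter search of~\cite{belogaev} reduces to one monotone condition on the period. The result is optimal among all dedicated allocations, including those that R-TWT cannot express.

The same bound applies to dedicated Orthogonal Frequency-Division Multiple Access (OFDMA), provided that each flow makes one attempt at a time and that an attempt on a fraction $w$ of the band lasts $S/w$, with the same error probability. Indeed, the rates still sum to at most $1/S$, and every attempt lasts at least $S$. In this model, dedicated OFDMA cannot increase the capacity.

\subsection{Time-varying traffic}

After a change of time, an uneven service pattern becomes an uneven arrival intensity. Ross~\cite{ross} conjectured, and Rolski~\cite{rolski} proved, that a fluctuating Poisson intensity increases the mean waiting time. Asmussen et al.~\cite{asmussen} obtained the corresponding inequality for the whole tail, stated for ruin probabilities, under monotonicity assumptions on a Markovian environment. Theorem~\ref{th:main} gives such an inequality for arbitrary fluctuations, under a condition on the service times alone.

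\begin{corollary}
\label{cor:ross}
Consider an initially empty single-server queue that serves in order. Let the service times be independent copies of $X$, which has a nonincreasing density on $(0,\infty)$. Let the arrivals be Poisson with intensity $\lambda(t)$, where $t^{-1}\int_0^t\lambda\to\bar\lambda$ and $0<\bar\lambda\,\E X<1$. Denote by $n_y(H)$ the expected number of customers who arrive by time $H$ and wait longer than $y$. Then, for all $y\ge0$,
\[
\liminf_{H\to\infty}\frac{n_y(H)}{\bar\lambda H}\ge\Pr\{\bar W>y\},
\]
where $\bar W$ is the stationary waiting time under the constant intensity $\bar\lambda$.
\end{corollary}

\begin{proof}
Put $t(v)=\inf\{t:\int_0^t\lambda>v\}$. On the clock $v$, the arrivals are Poisson with intensity $1$. Let $\bar A(u,v]$ be the work that arrives in $(u,v]$. A customer arriving at $v$ waits
\[
W(v)=\sup_{0\le u\le v}\{\bar A(u,v]-t(v)+t(u)\}.
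\]
Fix $\delta=2^{-k}$. Replace each service time by $\lfloor X/\delta\rfloor$ attempts, discarding the customers with no attempts. The intensities $\nu_j=\Pr\{j\delta\le X<(j+1)\delta\}$ are nonincreasing. Use the schedule $N(v)=\lfloor t(v)/\delta\rfloor$, which has rate $1/T$ for $T=\delta\bar\lambda$. The resulting backlog satisfies $\delta Q(v)\le W(v)+\delta$.

Take $x=\lfloor y/\delta\rfloor+2$, so that $Q(v)\ge x$ implies $W(v)>y$. Apply Theorem~\ref{th:main} with $\eta=d=0$ and $\tilde B\equiv1$. By \eqref{eq:even}, the lower limit in the statement is at least
\[
\Pr\{M_T\ge x\}\ge\Pr\{\delta M_T\ge y+2\delta\}.
\]
As $k\to\infty$, $\delta M_T$ increases to $\sup_{u\ge0}\{\bar A(0,u]-u/\bar\lambda\}$, which is distributed as $\bar W$.
\end{proof}

By conditioning on the intensity, the corollary extends to stationary ergodic Cox arrivals that are independent of the service times. Their stationary waiting time is therefore stochastically at least $\bar W$ whenever $X$ has a nonincreasing density.

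\subsection{Discussion and future research directions}

For flows with different parameters, Theorem~\ref{th:main} gives the least rate that each flow needs. However, even schedules with different periods need not fit together, so the exact capacity region of heterogeneous flows is a separate packing problem.

Two further questions remain open. First, the counterexample of Theorem~\ref{th:converse} uses a light load, and its miss probability need not be small. Even spacing may become optimal again for other batch distributions when the deadline is long enough. Second, with an overhead per SP, the AP has to choose the sizes of the SPs as well as their positions, and our argument does not cover this joint choice.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we have studied how to place dedicated slots for a Poisson flow that is served in order, when the schedule is fixed in advance and SPs have no overhead. Evenly spaced single-slot SPs minimize all delay percentiles at all loads exactly when the distribution of the number of attempts per packet is nonincreasing. This covers every retry limit for error probabilities up to $1/2$, and the optimality persists under Poisson random access between SPs. Hence, the preference for single-slot SPs observed in~\cite{belogaev} for delay percentiles and for the average delay does not depend on the load being low. Under the same assumptions, condition \eqref{eq:capacity} gives the largest number of identical flows that any dedicated allocation can support.

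\end{document}
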